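# Critical Dimensions and Weight Design for Opinion Disagreement in the Noisy DeGroot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies suggest that scale-free networks keep the opinion disagreement of the noisy DeGroot model bounded, whereas on paths, binary trees and the square grid it grows with the number $N$ of nodes. In this paper, we ask which networks can be made resistant to noise by choosing the averaging weights. The weights must be nonnegative, constant in time, of bounded range, and fair, meaning that every node has stationary probability at least $c/N$. In the worst case over networks of box-covering dimension at least $D$, we find two thresholds. With directed weights and any $D>1$, the disagreement can be brought down to $1+\eta$, with a range that depends on $\eta$ and the covering bound but not on $N$. This fails on the path. With reciprocal (reversible) weights, the best achievable disagreement has exact worst-case order $N^{(3-D)/(2D)}$ for $1<D<3$, $(\log N)^{3/2}$ for $D=3$, and $1$ for $D>3$. On the extremal trees, whose degrees are at most three, bounded disagreement forces nodes of unbounded influence. Under reciprocal weights it forces a distribution of influence at least as heavy-tailed as a power law with exponent $D$.

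## I. Introduction

People in a social network revise their opinions by listening to others, and they do so imperfectly. The DeGroot model [2] describes the listening as repeated weighted averaging. Its noisy version [3] adds an independent error to every opinion at every step. The opinions then never agree, and their steady-state variance around the weighted mean is called the opinion disagreement $\delta$. A family of networks is resistant to noise if $\delta$ stays bounded as the number $N$ of nodes grows.

Under lazy averaging with equal weights, $\delta$ has order $N$ on the path and order $\log N$ on the square grid and the binary tree [4]. For translation-invariant local rules on lattices, three dimensions are needed for bounded variance [5]. Xu, Sun, Zhu, Zhang and Zhang [1] recently computed $\delta$ on many real and model scale-free networks. They observed small values that do not grow with $N$, and attributed this to the hubs.

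These findings leave open how much of the effect belongs to the topology and how much to the weights. A node can be influential without having many neighbors, and influence need not be mutual. We therefore fix the network and ask what the best weights can achieve. We allow only ordinary DeGroot averaging, with no memory, negative weights or time dependence. Each node listens only to nodes within a bounded distance. The weights must also be *fair*: each node has stationary probability at least $c/N$.

We measure a network by its box-covering dimension [6]. It has dimension at least $D$ if, for a constant $K$ and every $r$, it can be covered by $1+KN/r^D$ balls of radius $r$. No bound on the degrees and no other regularity is assumed. Our contributions are as follows.

(i) For reciprocal weights, which give the weighted undirected model of [1], we determine the best achievable disagreement in the worst case over networks of dimension at least $D>1$. Its order is $N^{(3-D)/(2D)}$, $(\log N)^{3/2}$ or $1$, according as $D<3$, $D=3$ or $D>3$. Range two attains these orders, and no bounded range improves them (Theorems 6 and 8).

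(ii) On the trees that attain the lower bounds, we show that influential nodes are necessary. Bounded disagreement forces some node to have at least of order $\log N$ times the average influence. If the weights are reciprocal, it forces a power-law lower bound on the tail of the influence distribution (Theorem 9).

(iii) Our main result is that directed weights lower the critical dimension from three to one. Every network of dimension at least $D>1$ has fair weights of range $O_D(K/\eta)$ with $\delta\le1+\eta$ (Theorem 14). Here $1$ is essentially the contribution of the latest round of noise alone. The result covers the square grid and all uniformly superlinear volume growth of the form $r^D$. On the path, fair weights of bounded range always give $\delta=\Omega(\log N)$ (Theorem 15).

The thresholds concern whole classes of networks, and particular networks can do better. The weights are designed centrally. The constant in the range in (iii) is very large, so that theorem is a statement about scaling and not a practical protocol.

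## II. Related Work

This section reviews the closest results and the sources of our methods.

Xiao, Boyd and Kim [3] posed the problem of minimizing the disagreement over symmetric weights and showed that it is convex. For reversible weights, Lovisari, Garin and Zampieri [7] bounded the disagreement by effective resistances, and Jadbabaie and Olshevsky [4] found the exact hitting-time formula used in [1]. Optimization of undirected weights is also studied in [8], [9]. Patterson and Bamieh [10] showed that fractal dimension does not determine the variance on unweighted graphs, and left open whether a purely topological quantity does. We show that box dimension does determine its worst-case order once the weights are optimized.

Less is known for directed weights. The lower bounds of Bamieh, Jovanović, Mitra and Patterson [5] assume translation invariance, and the eigenvalue formula of Young, Scardovi and Leonard [11] assumes normality. Yonaiyama and Sato [12] proved a resistance upper bound for nonreversible matrices, and a lower bound for matrices that commute with their time reversal. Asymmetric gains are known to improve vehicle formations with leaders [13] and the convergence rate of consensus [14]. None of these works gives bounded disagreement under fair local averaging on general networks of low dimension.

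Our construction borrows several ideas. Speeding up a Markov chain by one-way lanes is the lifting technique of [15], [16], applied to distributed averaging in [17]. Spreading a pulse by switching between lanes of different speeds is a discrete form of Taylor dispersion [18]. Our analysis follows the pattern of Nash inequalities obtained from path arguments [19]. The additional ingredient is a two-sided relay whose dissipation controls an *undirected* long-range Dirichlet form (Lemma 11). This makes such inequalities usable for a strongly nonreversible chain on an arbitrary tree.

## III. Preliminaries

In this section, we define the classes of networks and construct two trees used throughout the paper.

### A. Graphs and Box Dimension

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and the shortest-path distance. The letters $C$ and $c'$ denote positive constants that may change from line to line and never depend on $N$.

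**Definition 1.** For $D\ge1$ and $K\ge1$, the class $\mathcal B(D,K)$ consists of the connected graphs that, for every integer $r\ge1$, can be covered by at most $1+KNr^{-D}$ balls of radius $r$.

Every connected graph lies in $\mathcal B(1,1)$, as one sees by placing centers along a walk around a spanning tree. If every ball of radius $r$ has at least $\min\{N,c'r^D\}$ nodes, a maximal $r$-separated set shows that $G\in\mathcal B(D,K)$ for a constant $K$. Thus $d$-dimensional grids qualify with $D=d$, and bounded-degree expanders qualify with every $D$.

### B. Two Rooted Trees

In a rooted tree, $v_u$ denotes the number of nodes in the subtree of $u$, including $u$. A path is *vertical* if it joins a node to one of its ancestors.

**Lemma 2.** Let $G\in\mathcal B(D,K)$ with $D>1$, and let $k^*$ be the least integer with $2^{k^*D}>KN$. There is a rooted spanning tree $\mathcal T$ whose non-root nodes have levels $\mathrm{lev}(u)\in\{0,\dots,k^*-1\}$ such that:

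1. At most $4KN2^{-k(D-1)}$ nodes have level $k$.
2. Every path to the root contains at most $2^{k+1}$ nodes of level $k$.
3. For $0<\theta<1-1/D$, we have $\sum_u v_u^\theta\le CN$, where $C$ depends on $D,K,\theta$.

**Proof.** Let $A_0=V$. For $1\le k\le k^*$, let $A_k$ be the centers of a smallest cover by balls of radius $2^k$. Then $A_{k^*}$ is a single node, which we take as the root, and $|A_k|\le2KN2^{-kD}$ for $k<k^*$.

For $k=k^*-1,\dots,0$, grow a breadth-first forest from the current tree. Add to the tree the forest paths that start in $A_k$, and give the new nodes level $k$. The current tree contains $A_{k+1}$, so each path adds at most $2^{k+1}$ nodes. This proves 1 and 2.

By 1, at most $CN2^{-k(D-1)}$ nodes have level $k$ or higher. By 2, counting pairs of a node and an ancestor gives $\sum_{\mathrm{lev}(u)<k}v_u\le2^{k+1}N$. Hence at most $CN2^{-k(D-1)}$ non-root nodes have $v_u\ge2^{kD}$. Summing over $k$ proves 3. ∎

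The next lemma removes large degrees. List the children of each node $u$ as $y_1,y_2,\dots$ in nonincreasing order of subtree size. Keep $u$ as the parent of $y_1$, and make $y_{\lfloor j/2\rfloor}$ the parent of $y_j$ for $j\ge2$. Call the resulting tree $\mathcal T'$ and its subtree sizes $v'_u$.

**Lemma 3.** The tree $\mathcal T'$ has the following properties.

1. Every node has at most three children, and neighbors in $\mathcal T'$ are within distance two in $\mathcal T$.
2. For $0<\theta<1$, we have $\sum_u(v'_u)^\theta\le C_\theta\sum_uv_u^\theta$.
3. The path from a node to the root in $\mathcal T'$ consists of the nodes of its path in $\mathcal T$ and some extra nodes. The $i$th extra node has $v'\ge2^i$.

**Proof.** Part 1 is immediate. The new subtree of $y_j$ is the union of the old subtrees of the $y_i$ with $2^pj\le i<2^p(j+1)$ for some $p\ge0$. Thus $v'_{y_j}\le\sum_p2^pv_{y_{2^pj}}$, where missing children have size zero. By subadditivity and the ordering,

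$$\sum_j(v'_{y_j})^\theta\le\sum_p2^{p\theta}\sum_jv_{y_{2^pj}}^\theta\le\sum_p2^{-p(1-\theta)}\sum_jv_{y_j}^\theta .$$

This proves 2.

The step from $y_j$ to $u$ acquires $\lfloor\log_2j\rfloor$ extra nodes, and $v_u\ge jv_{y_j}$. By induction, at most $\log_2v_{y_j}$ extra nodes precede $y_j$. The $p$th extra node after $y_j$ is $y_{\lfloor j/2^p\rfloor}$. Its new subtree contains at least $2^p$ of the children $y_1,\dots,y_j$, so its size is at least $2^pv_{y_j}$. This proves 3. ∎

From now on $D>1$ and $\epsilon=(D-1)/(3D)$. Lemmas 2 and 3 give

$$\sum_u(v'_u)^{2\epsilon}\le CN,\tag{1}$$

with $C$ depending on $D$ and $K$.

## IV. Noisy DeGroot Model with General Weights

In this section, we describe the admissible weights and give two expressions for the disagreement.

### A. The Model

An *influence matrix* is an irreducible, aperiodic, row-stochastic matrix $P=(p_{ij})$ indexed by $V$. Let $\pi$ be its stationary distribution. We call $d_i=N\pi_i$ the *influence* of node $i$. The average influence is one.

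**Definition 4.** An influence matrix has *range* $\rho$ if $p_{ij}=0$ whenever $i$ and $j$ are more than $\rho$ apart. It is *$c$-fair* if $d_i\ge c$ for all $i$. It is *reciprocal* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$.

Reciprocal matrices are exactly the aperiodic transition matrices of connected weighted undirected graphs with loops allowed. The opinions evolve by $x(t+1)=Px(t)+\phi(t)$, where the noises $\phi_i(t)$ are independent with mean zero and variance one. As in [1], [4],

$$\delta(P)=\lim_{t\to\infty}\sum_i\pi_i\operatorname{var}\big(x_i(t)-\pi^\top x(t)\big).$$

The noise injected $t$ steps ago enters the deviation through $P^t-\mathbf 1\pi^\top$. Therefore

$$\delta(P)=\sum_{t\ge0}\sum_i\pi_i\sum_j\big(P^t_{ij}-\pi_j\big)^2 .\tag{2}$$

The term $t=0$ equals $1-\sum_i\pi_i^2$.

Some condition like fairness is needed, because concentrating $\pi$ on one node makes $\delta$ arbitrarily small by ignoring everybody else. For a $c$-fair matrix, the unweighted average of the $N$ variances is at most $\delta/c$.

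### B. Variational Expression for Reciprocal Weights

For reciprocal $P$, put

$$\mathcal E(g)=\frac12\sum_{i,j}d_ip_{ij}(g_i-g_j)^2,\qquad R_i=\sup_{g\text{ nonconstant}}\frac{(g_i-\pi^\top g)^2}{\mathcal E(g)} .$$

The following is a form of the formula in [4].

**Lemma 5.** If $P$ is reciprocal, then $\delta\ge\frac1{2N}\sum_id_i^2R_i$. If also $p_{ii}\ge1/2$ for all $i$, then $\delta\le\frac1N\sum_id_i^2R_i$.

**Proof.** Let $\bar e_j=e_j-\pi_j\mathbf 1$. Since $P$ is self-adjoint in $L^2(\pi)$, equation (2) gives

$$\delta=\sum_j\langle\bar e_j,(I-P^2)^{-1}\bar e_j\rangle_\pi=\sum_j\pi_j^2\sup_g\frac{(g_j-\pi^\top g)^2}{\langle g,(I-P^2)g\rangle_\pi},$$

where the inverse is taken on mean-zero functions. Now $\langle g,(I-P)g\rangle_\pi=\mathcal E(g)/N$, and every eigenvalue satisfies $1-\lambda^2\le2(1-\lambda)$. If $p_{ii}\ge1/2$, the eigenvalues are nonnegative, so also $1-\lambda^2\ge1-\lambda$. ∎

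## V. Opinion Disagreement under Reciprocal Weights

In this section, we show that the optimal worst-case order for reciprocal weights is

$$\Phi_D(N)=\begin{cases}N^{(3-D)/(2D)},&1<D<3,\\ (\log N)^{3/2},&D=3,\\ 1,&D>3.\end{cases}$$

### A. Upper Bound for Arbitrary Networks

**Theorem 6.** For $D>1$ and $K\ge1$, there are $c,C>0$ such that every $G\in\mathcal B(D,K)$ has a $c$-fair reciprocal influence matrix of range two with $\delta\le C\Phi_D(N)$. If $G$ has maximum degree $\Delta$, range one suffices, with constants that also depend on $\Delta$.

**Proof.** Let $Z=\sum_{k<k^*}2^{k(1-D/3)}$. Since $2^{k^*}\le2(KN)^{1/D}$, we have $1\le Z^{3/2}\le C\Phi_D(N)$. Give the edge of $\mathcal T'$ from $u$ to its parent the weight

$$w_u=(v'_u)^\epsilon+Z^{-1/2}\,2^{\mathrm{lev}(u)D/3}.$$

Let $P$ be the lazy random walk on this weighted tree, so that $p_{ii}=1/2$.

By (1) and Lemma 2,

$$\sum_uw_u^2\le CN+8KNZ^{-1}\sum_{k<k^*}2^{-k(D-1)+2kD/3}\le CN .$$

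All weights are at least one, and all degrees are at most four. The total weight is therefore of order $N$, and $d_i$ is comparable to the weighted degree of $i$. Hence $P$ is fair, $\sum_id_i^2\le CN$, and $\mathcal E(g)\ge c'\sum_uw_u(g_u-g_{\mathrm{parent}(u)})^2$.

By Lemmas 2 and 3, the sum of $1/w_u$ along a path to the root is at most

$$\sum_{i\ge1}2^{-i\epsilon}+Z^{1/2}\sum_{k<k^*}2^{k+1}2^{-kD/3}\le CZ^{3/2}.$$

The Cauchy–Schwarz inequality now gives $(g_i-g_j)^2\le CZ^{3/2}\mathcal E(g)$ for all $i,j$. So $R_i\le CZ^{3/2}$, and Lemma 5 finishes the proof. For bounded degrees, use $\mathcal T$ and $v_u$ in place of $\mathcal T'$ and $v'_u$. ∎

### B. Lower Bound on Model Networks

Take a complete binary tree with leaves at height $0$ and root at height $h$. Replace each node of height $k$ by a vertical path of $\ell_k=\lceil2^{k/D}\rceil$ nodes, called a *stem*. Join the bottom of each stem to the tops of its two child stems, and call the result $\mathcal Y_{D,h}$. The *branch* of a stem consists of the stem and everything below it.

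A branch of height $k$ has between $2^k$ and $C2^k$ nodes and depth at most $C2^{k/D}$. In particular, $N$ has order $2^h$. Given $r$, take the largest $k\le h$ for which this bound on the depth is at most $r$. If there is none, $r$ is bounded and $N$ balls suffice. If $k=h$, one ball suffices. Otherwise, use one ball for each branch of height $k$ and $C2^{(j-k)/D}$ balls for each stem of height $j>k$. This makes at most $C2^{h-k}\le CNr^{-D}$ balls. Thus $\mathcal Y_{D,h}\in\mathcal B(D,K)$ for some $K=K(D)$.

Let $P$ be a $c$-fair reciprocal matrix of range $\rho$ on $\mathcal Y_{D,h}$. In the rest of this section, constants depend on $D,c,\rho$, and $h$ is sufficiently large. Let $k_0$ be the least height with $\ell_{k_0}\ge4\rho$. For a stem $s$ of height $k\in[k_0,h)$, put

$$M_s=\sum_{i\in s}d_i,\qquad r_s=\ell_k^2/M_s .$$

Let $g_s$ equal $0$ outside the branch of $s$ and on the first $\rho$ nodes of $s$. Let it equal $1$ on the last $\rho$ nodes of $s$ and below $s$, and interpolate linearly in between.

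**Lemma 7.** We have $\mathcal E(g_s)\le2\rho^2/r_s$. Moreover, $R_i\ge c'\sum_sr_s$, where the sum is over the stems of height in $[k_0,h)$ that lie strictly above $i$.

**Proof.** If two nodes within distance $\rho$ have different values of $g_s$, both lie in $s$, and the values differ by at most $2\rho/\ell_k$. This proves the first claim. It also shows that the $g_s$ are orthogonal for $\mathcal E$.

Take $g=\sum_sr_sg_s$ over the stems above $i$. Then $\mathcal E(g)\le2\rho^2\sum_sr_s$ and $g_i=\max g=\sum_sr_s$. Since $g$ vanishes on at least half of the nodes, fairness gives $g_i-\pi^\top g\ge(c/2)g_i$. ∎

Choose a leaf uniformly at random. Let $r_k$ be the value $r_s$ of the stem of height $k$ above it, and put $S_k=\sum_{j=k}^{h-1}r_j$. Keeping only the leaves in Lemma 5 and applying Lemma 7, we obtain

$$\delta\ge c'\,\mathbb E\,S_{k_0}.\tag{3}$$

**Theorem 8.** Fix $D>1$, $c>0$ and $\rho\ge1$. For all large $h$, every $c$-fair reciprocal influence matrix of range $\rho$ on $\mathcal Y_{D,h}$ has $\delta\ge c'\Phi_D(N)$.

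**Proof.** We treat the three regimes in turn.

*The case $D>3$.* The first term of (2) is at least $1-\max_i\pi_i\ge c/2$.

*The case $D<3$.* Let $s$ be a stem of height $h-1$ and length $\ell$. For any node $i$, the function $g=|g_s-g_s(i)|$ vanishes at $i$ and satisfies $\mathcal E(g)\le\mathcal E(g_s)$. Also $\pi^\top g\ge c'$, because $g_s$ takes each of the values $0$ and $1$ on a constant fraction of the nodes. Hence $R_i\ge c'r_s$ for every $i$. Moreover,

$$\sum_id_i^2\ge\max\{N,\,M_s^2/\ell\}\ge M_s\sqrt{N/\ell}.$$

Lemma 5 gives $\delta\ge c'\sqrt{\ell^3/N}$, and $\ell$ has order $N^{1/D}$.

*The case $D=3$.* A stem $s$ of height $k$ has $\sum_{i\in s}d_i^2\ge M_s^2/\ell_k\ge2^k/r_s^2$, and there are $2^{h-k}$ such stems. Lemmas 5 and 7 give

$$\delta\ge c'\,\mathbb E\,Y,\qquad Y=\sum_{k=k_0}^{h-2}\frac{S_{k+1}}{r_k^2}.\tag{4}$$

We have $S_{h-1}\ge1/N$, and fairness gives $S_{k_0}\le N/c$. So the product of the ratios $S_{k+1}/S_k$ is at least $c/N^2$, and their geometric mean is bounded below by a constant. The inequality of arithmetic and geometric means, followed by Hölder's inequality, yields

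$$c'h\le\sum_{k=k_0}^{h-2}\Big(\frac{S_{k+1}}{S_k}\Big)^{1/3}\le Y^{1/3}\Big(\sum_{k=k_0}^{h-2}\frac{r_k}{\sqrt{S_k}}\Big)^{2/3}\le(4YS_{k_0})^{1/3}.$$

The last step uses $r_k/\sqrt{S_k}\le2(\sqrt{S_k}-\sqrt{S_{k+1}})$. Thus $Y+S_{k_0}\ge c'h^{3/2}$ for every leaf. Adding (3) and (4) completes the proof. ∎

### C. Necessity of Influential Nodes

The trees $\mathcal Y_{D,h}$ have maximum degree three. The next theorem shows that noise-resistant weights must create the missing hubs.

**Theorem 9.** Fix $D>1$, $c>0$, $\rho\ge1$ and $A>0$. Let $h$ be large, and let $P$ be a $c$-fair influence matrix of range $\rho$ on $\mathcal Y_{D,h}$ with $\delta(P)\le A$. The following hold with $c'=c'(D,c,\rho,A)>0$.

1. We have $\max_id_i\ge c'\log N$.
2. If $P$ is reciprocal, then $\sum_{i:\,d_i\ge x}\pi_i\ge c'x^{2-D}$ for all $1\le x\le c'N^{1/D}$.

If influence follows a power law with exponent $\gamma>2$, the sum in part 2 has order $x^{2-\gamma}$. So part 2 requires a tail at least as heavy as that of exponent $\gamma=D$.

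**Proof.** *Part 1.* Let $d^*=\max_id_i$, and let $B$ be a branch of height $k<h$. At most $2^\rho$ nodes of $B$ listen to nodes outside $B$. By stationarity and a union bound,

$$\sum_{i\in B}\pi_iP^t(i,B^c)\le t\,2^\rho d^*/N .$$

Fairness gives $\pi(B)\ge c|B|/N\ge c2^k/N$ and $\pi(B^c)\ge c/2$. Suppose that $2^k\ge2^{\rho+2}d^*t/c^2$. Then the $\pi$-average over $i\in B$ of $P^t(i,B)-\pi(B)$ is at least $c/4$. By Cauchy–Schwarz, the nodes of $B$ contribute at least $\pi(B)c^2/(16|B|)\ge c^3/(16N)$ to the $t$th term of (2).

For $1\le t\le c'N/d^*$, take the least such $k$ and sum over the $2^{h-k}$ branches. The $t$th term is then at least $c'/(d^*t)$. Hence $Ad^*\ge c'\log(c'N/d^*)$, which proves part 1.

*Part 2.* By (3) and Markov's inequality, there is a constant $A'$ such that, at each height $k\in[k_0,h)$, at least half of the stems have $M_s\ge\ell_k^2/A'$. Take the least $k\ge k_0$ with $\ell_k\ge2A'x$. Then $k<h$ and $\ell_k\le Cx$.

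Each of these stems has total influence at least $2\ell_kx$, of which the nodes with $d_i<x$ hold at most $\ell_kx$. Therefore

$$\sum_{i:\,d_i\ge x}d_i\ge2^{h-k-1}\ell_kx\ge c'N\ell_k^{1-D}x\ge c'Nx^{2-D}.\qquad∎$$

## VI. Directed Weights with Bounded Opinion Disagreement

Equation (2) is small when a random walk with transition matrix $P$ quickly spreads over many nodes. Along a path, a symmetric walk spreads over only $\sqrt t$ nodes in time $t$. A one-way walk travels a distance $t$, but spreads no faster. In this section, we build one-way relays that spread a walk almost linearly, and we use them to connect distant nodes of a tree.

Until Subsection D, we work on an arbitrary rooted tree with node set $U$, where $n=|U|\ge2$ and every node has at most three children. Constants depend only on $\epsilon$. Put

$$J=\lceil8/\epsilon^2\rceil,\qquad\Lambda=256J(J+1).$$

### A. An Auxiliary Markov Chain on a Tree

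*1) Weights and links.* The *class* of a node $u$ is $\chi=\lfloor\log_2v_u\rfloor$, and its *weight* is $a_u=2^{\epsilon(\chi+1)}$. Thus $v_u^\epsilon\le a_u\le2v_u^\epsilon$, and weights do not decrease toward the root. Write $a(S)=\sum_{u\in S}a_u$.

A node has at most one child of its own class. So the nodes of class $\chi$ form disjoint vertical paths $u_0,\dots,u_p$ with $p<2^\chi$, which we call *segments*. For such a segment, let $b=\lceil2^{\chi/J}\rceil$.

The *links* are all tree edges, together with all pairs $\{u_{ib^j},u_{(i+1)b^j}\}$ within a segment, for $1\le j<J$. The *span* of a link $e$ is the tree path between its ends. Let $\ell_e$ be the length of the span and $a_e$ the weight of the lower end. We use two properties.

**(L1)** Each tree edge lies in at most $J$ spans, so each node lies in at most $4J$. Also $a_e\ge\ell_e^\epsilon$, and $a_e\ell_e$ is the weight of the span without its top node. Hence $\sum_ea_e\ell_e\le Ja(U)$.

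**(L2)** Suppose that all nodes of a vertical path, except possibly its top, have weight at most $z$. Then the path is a concatenation of at most $Cz^{1/(J\epsilon)}$ spans.

To see (L2), note that a subpath of a segment needs at most $2b$ links of each of the $J$ lengths. Now sum $2Jb+1$ over the classes with $2^\chi\le z^{1/\epsilon}$.

*2) Relays.* The states of the chain $Q$ are the nodes of $U$ and the *relay states* $(e,u,x,\sigma,y)$. Here $e$ is a link, and the *side* $u$ is an end of $e$. The *stage* is $x\in\{1,\dots,2\ell_e\}$. The vector $\sigma\in\{0,1\}^J$ has $|\sigma|$ ones, and $y\in\{0,\dots,|\sigma|\}$ is a counter. The transitions are as follows.

- From a node $u$, for each link $e$ with end $u$, move with probability $a_e/(\Lambda a_u)$ to $(e,u,1,\sigma,0)$ with $\sigma$ uniform. Otherwise stay at $u$.
- If $y<|\sigma|$, increase $y$ by one.
- If $y=|\sigma|$ and $x<2\ell_e$, move to stage $x+1$ with counter $0$. Flip the bits independently, bit $j$ with probability $q_j=\frac12\ell_e^{-j/J}$ for $0\le j<J$. If $x=\ell_e$, also redraw the side uniformly from the two ends.
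- If $y=|\sigma|$ and $x=2\ell_e$, move to the node $u$.

A node holds with probability at least $1-4J/\Lambda\ge1/2$, so $Q$ is irreducible and aperiodic. A stage lasts $1+|\sigma|\le J+1$ steps. Bit flips and the redrawing of the side preserve the uniform distribution. It follows that

$$m_u=\Lambda a_u,\qquad m_{(e,u,x,\sigma,y)}=2^{-J}a_e$$

is a stationary measure. Under it, a flow $a_e$ enters and leaves the relay of $e$ at each end. By (L1),

$$m(\text{relay states})\le4(J+1)\sum_ea_e\ell_e\le\Lambda a(U)/64 .\tag{5}$$

*3) Locations.* Locate each node at itself. Locate $(e,u,x,\sigma,y)$ on the span of $e$, at distance $\lfloor\min\{x,2\ell_e+1-x\}/2\rfloor$ from $u$. The walk thus travels to the middle of the span and then to a random end. Each transition changes the location by at most one tree edge. Each node hosts at most

$$W=1+32J(J+1)2^J$$

states, and a state $s$ located at $u$ has $2^{-J}\le m_s\le2\Lambda v_u^\epsilon$.

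### B. Three Estimates

Let $X_t$ be the chain $Q$, and let $\tau$ be its first visit to $U$. The first estimate says that a relay spreads the walk.

**Lemma 10.** For states $s,s'$ of the relay of $e$ and $t\ge1$,

$$\mathbb P_s(X_t=s',\ \tau>t)\le C\ell_e^{2/J}/t .$$

**Proof.** Let $\nu$ be the number of stages strictly between those of $s$ and $s'$. The probability vanishes unless $t\le(J+1)(\nu+2)$, so we may assume $\nu\ge4$. The event prescribes the total time spent in these $\nu$ stages. This time is $\nu+\sum_jO_j$, where $O_j$ counts the stages among them in which bit $j$ equals one. The $O_j$ are independent, so the probability is at most $\max_o\mathbb P(O_j=o)$ for each $j$.

Extend the sequence of values of bit $j$ indefinitely, and condition on its first value. The runs of ones have independent geometric lengths. Hence any given positive integer is a partial sum of these lengths with probability $q_j$. The same holds for the runs of zeros.

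Suppose that $O_j=o$ with $0<o<\nu$. If the $\nu$th value is zero, then $o$ is a partial sum for the ones. Otherwise $\nu-o$ is a partial sum for the zeros. If instead $o\in\{0,\nu\}$, the bit never flips. Thus

$$\max_o\mathbb P(O_j=o)\le2q_j+(1-q_j)^{\nu-1}.$$

The number $q^*=\ln\nu/(\nu-1)$ lies in $[1/(2\ell_e),1/2]$, so some $j$ satisfies $q^*\le q_j\le\ell_e^{1/J}q^*$. For this $j$, the bound is at most $C\ell_e^{1/J}\ln(2\ell_e)/\nu\le C\ell_e^{2/J}/t$. ∎

For a function $f$ on the states, write $f_t=Q^tf$ and $E_t=\|f_t\|_2^2$. All norms are taken with respect to $m$. Both $E_t$ and $\|f_t\|_1$ are nonincreasing. For a link $e=\{u,u'\}$, write $(\nabla_eg)^2=(g(u)-g(u'))^2$.

The second estimate says that a relay dissipates energy like an undirected edge of weight $a_e$, whatever its length.

**Lemma 11.** For every $t\ge0$,

$$E_t-E_{t+1}\ge\frac14\sum_{e:\,(J+1)\ell_e\le t}a_e(\nabla_ef_t)^2 .$$

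**Proof.** By stationarity, $E_t-E_{t+1}=\sum_sm_s\operatorname{var}_{Q(s,\cdot)}f_t$. Let $F(e,u)$ be the average of $f_t$ over the entry states $(e,u,1,\sigma,0)$. Since $Q(u,u)\ge1/2$,

$$m_u\operatorname{var}_{Q(u,\cdot)}f_t\ge\frac{m_u}2\sum_sQ(u,s)\big(f_t(s)-f_t(u)\big)^2\ge\frac12\sum_{e\ni u}a_e\big(F(e,u)-f_t(u)\big)^2 .$$

Start two walks at the two entries of $e=\{u,u'\}$. Give them the same bits and the same redrawn side. They coincide from stage $\ell_e+1$ on, and they reach this stage within $(J+1)\ell_e$ steps. So $F(e,u)=F(e,u')$ when $t\ge(J+1)\ell_e$. The two terms belonging to $e$ then add up to at least $\frac14a_e(\nabla_ef_t)^2$. ∎

The third estimate concerns the tree alone. For an integer $T\ge1$, put

$$\mu=T^{1+\epsilon},\qquad H=\mu^{1/(J\epsilon)}\le T^{\epsilon/4},\qquad\mathcal D(g)=\sum_{e:\,\ell_e\le5T}a_e(\nabla_eg)^2 .$$

Call a link *light* if $a_e\le\mu$. Let $\bar g_S$ be the $a$-weighted mean of $g$ on $S$.

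**Lemma 12.** There is a partition of $U$ into cells, consisting either of $U$ alone or of cells of weight at least $\mu$, such that every $g:U\to\mathbb R$ satisfies

$$\sum_ua_ug(u)^2\le CTH\,\mathcal D(g)+\sum_{\text{cells }S}a(S)\,\bar g_S^2 .\tag{6}$$

Moreover, with the inner sum taken over the two ends of $e$,

$$\sum_{e\text{ light}}\ \sum_{u\in e}a_e\min\{\ell_e,T\}\,g(u)^2\le16J\sum_ua_ug(u)^2+CTH\,\mathcal D(g).\tag{7}$$

**Proof.** *The partition.* Repeatedly take a lowest node whose remaining subtree has weight at least $\mu$, and remove that subtree as a cell. Without its top node, such a cell has weight less than $3\mu$. If nothing is removed, use the single cell $U$.

Otherwise, a remainder of weight less than $\mu$ may be left at the root. Merge it with a cell hanging directly from it. The top of that cell weighs no more than its parent, so the merged cell has weight less than $5\mu$. In all cases, each cell $S$ is a subtree whose top node $o$ satisfies $a(S\setminus\{o\})\le5\mu$.

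*Inequality (6).* By (L2), each $u\in S$ is joined to $o$ by at most $CH$ links. Any link $e$ so used has $\ell_e^{1+\epsilon}\le a_e\ell_e\le5\mu$, and hence $\ell_e\le5T$.

Let $v$ be the subtree size of the lower end of $e$. The nodes that use $e$ have total weight at most $\min\{a_ev,5\mu\}$. This is at most $5Ta_e$, because either $v\le T$ or $a_e\ge T^\epsilon$. By Cauchy–Schwarz,

$$\sum_{u\in S}a_u\big(g(u)-\bar g_S\big)^2\le\sum_{u\in S}a_u\big(g(u)-g(o)\big)^2\le CTH\sum_{e\text{ used in }S}a_e(\nabla_eg)^2 .$$

Different cells use different links, so summing over the cells gives (6).

*Inequality (7).* For a light link $e$ and an end $u$, let $I$ consist of the $\min\{\ell_e,T\}$ nodes of the span nearest to $u$, including $u$. Every $y\in I$ has $a_y\ge a_e$. If $|I|>1$, then $I$ lies in one segment, and every link inside $I$ has weight $a_e$ and length at most $T$. By (L2),

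$$g(u)^2\le2g(y)^2+CH\sum_{e'\subseteq I}(\nabla_{e'}g)^2\qquad(y\in I).$$

Multiply by $a_e$ and sum over $y$, $u$ and $e$. By (L1), each node and each link lies in at most $8J$ of the sets $I$. This gives (7). ∎

### C. Disagreement of the Auxiliary Chain

**Lemma 13.** If $\sum_sm_sf(s)=0$, then $\sum_{t\ge0}\|Q^tf\|_2^2\le C\|f\|_1^2$. Consequently,

$$\delta(Q)\le\frac Cn\sum_{u\in U}v_u^{2\epsilon}.$$

**Proof.** Normalize so that $\|f\|_1=1$. Then $\|f_t\|_1\le1$ and $E_t\le2^J$ for all $t$. Fix integers $T\ge1$ and $L\ge5(J+1)T$. The proof has four steps.

*Energy in the relays.* Let $t\ge T$. States of links that are not light have $m_s\ge2^{-J}\mu$, so they contribute at most $2^J/\mu$ to $E_t$. For a state $s$ of a light link $e$, the Markov property gives

$$f_t(s)=\mathbb E_s\big[f_{t-\tau}(X_\tau);\ \tau\le T\big]+\xi(s),\qquad\xi(s)=\mathbb E_s\big[f_{t-T}(X_T);\ \tau>T\big].$$

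Since $\tau\le2(J+1)\ell_e$, the term $\xi(s)$ vanishes unless $\ell_e>T/(2J+2)$. In that case, Lemma 10 and (L1) give

$$|\xi(s)|\le\frac{C\ell_e^{2/J}}{T}\cdot\frac{2^J}{a_e}\le\frac{C\ell_e^{-\epsilon/2}}T\le CT^{-1-\epsilon/2}.$$

Also $\|\xi\|_1\le\big\|Q^T|f_{t-T}|\big\|_1\le1$. Hence $\|\xi\|_2^2\le CT^{-1-\epsilon/2}$.

For each $p\ge1$, the sum of $m_s\mathbb P_s(\tau=p,X_\tau=u)$ over the states of the relay of $e$ is at most the stationary flow $a_e$ from this relay to $u$. Put $p_e=\min\{T,2(J+1)\ell_e\}$. By Jensen's inequality,

$$E_t\le\Lambda\sum_ua_uf_t(u)^2+2\sum_{e\text{ light}}\sum_{u\in e}a_e\sum_{p=1}^{p_e}f_{t-p}(u)^2+CT^{-1-\epsilon/2}.$$

*Summation over a time window.* Sum this inequality over $2L\le t<3L$. Use $p_e\le2(J+1)\min\{\ell_e,T\}$, then (7), and then (6). Since $64J(J+1)=\Lambda/4$, we obtain

$$LE_{3L}\le\sum_{t=L}^{3L-1}\Big[\frac{5\Lambda}4\sum_Sa(S)\,\overline{(f_t)}_S^{\,2}+CTH\,\mathcal D(f_t)+CT^{-1-\epsilon/2}\Big].\tag{8}$$

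By Lemma 11 and the choice of $L$, we have $\sum_{t\ge L}\mathcal D(f_t)\le4E_L$.

*The cell means.* If all cells have weight at least $\mu$, then $\sum_Sa(S)\overline{(f_t)}_S^{\,2}\le\|f_t\|_1^2/\mu\le1/\mu$.

Otherwise $U$ is the only cell. Since $f_t$ has mean zero, $\Lambda a(U)\overline{(f_t)}_U$ is minus the sum of $m_sf_t(s)$ over the relay states. Cauchy–Schwarz and (5) then give $\Lambda a(U)\overline{(f_t)}_U^{\,2}\le E_t/64$.

In both cases, (8) yields

$$E_{3L}\le\Big(\frac1{18}+\frac{C_1T^{1+\epsilon/4}}L\Big)E_L+CT^{-1-\epsilon/2}$$

for a constant $C_1$.

*Iteration.* Let $C_2=\max\{18C_1,5(J+1)\}$. For $L\ge C_2$, take $T=\lfloor(L/C_2)^{1/(1+\epsilon/4)}\rfloor$. Then

$$E_{3L}\le\frac19E_L+CL^{-\beta},\qquad\beta=\frac{1+\epsilon/2}{1+\epsilon/4}>1 .$$

The numbers $z_j=3^jE_{3^j}$ therefore satisfy $z_{j+1}\le z_j/3+C3^{-j(\beta-1)}$ once $3^j\ge C_2$. The earlier $z_j$ are bounded, so $\sum_jz_j\le C$. By monotonicity, $\sum_tE_t\le E_0+2\sum_jz_j\le C$. This is the first claim.

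Finally, let $M=\sum_sm_s\ge n$. Apply the first claim to $f=e_s-(m_s/M)\mathbf 1$, which has $\|f\|_1\le2m_s$. By (2),

$$\delta(Q)\le\frac CM\sum_sm_s^2\le\frac Cn\sum_uv_u^{2\epsilon}.\qquad∎$$

### D. Construction on the Network

The chain $Q$ has up to $W$ states at each tree node, while each agent holds only one opinion. We therefore let a block of nearby agents play the role of one tree node. We use the theorem of Sekanina and Karaganis [20], which implies that the nodes of any connected graph can be ordered so that consecutive nodes are within distance three.

Let $C_D$ be the bound on $\delta(Q)$ that Lemma 13 and (1) give for the tree $\mathcal T'$ of a graph in $\mathcal B(D,1)$. Like $W$, it depends only on $D$.

> **Algorithm 1: RelayWeights**$(G,D,K,\eta)$
>
> 1. Set $b_0=\lceil C_D/\eta\rceil$, $B=Wb_0$ and $\rho_0=\lceil2KB\rceil$. If $N<2B$, return $P=\mathbf 1\mathbf 1^\top/N$.
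> 2. Order the nodes as above, and cut the list into $n$ blocks with sizes in $[B,2B)$.
> 3. Form the graph $\hat G$ on the blocks, joining two blocks if their distance in $G$ is at most $\rho_0$.
> 4. Construct the tree $\mathcal T'$ for $\hat G$, and the chain $Q$ on $\mathcal T'$.
> 5. Split each block into groups $V_s$ of at least $b_0$ nodes, one for each state $s$ located at that block.
> 6. Return $P$, where $p_{ij}=Q(s,s')/|V_{s'}|$ for $i\in V_s$ and $j\in V_{s'}$.

**Theorem 14.** For every $D>1$, there are constants $c,C>0$, depending only on $D$, with the following property. For every $K\ge1$, every $G\in\mathcal B(D,K)$ and every $\eta\in(0,1]$, Algorithm 1 returns a $c$-fair influence matrix of range at most $CK/\eta$ such that

$$\delta(P)\le1+\eta\qquad\text{and}\qquad\sum_i\pi_i^2\le C/N .$$

**Proof.** The case $N<2B$ is immediate, so assume $n\ge2$.

*Dimension of the block graph.* The blocks that meet a ball of radius $\rho_0r$ in $G$ lie in a ball of radius $r$ in $\hat G$. Since $N<2Bn$, we have $KN(\rho_0r)^{-D}\le nr^{-D}$. Hence $\hat G\in\mathcal B(D,1)$. It follows that $\delta(Q)\le C_D$, that $n\le M\le Cn$, and that $\sum_sm_s^2\le Cn$.

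*Range.* A transition of $Q$ joins blocks within distance two in $\hat G$. Each block has diameter at most $6B$ in $G$. So the range is at most $2\rho_0+18B\le CK/\eta$.

*Influence.* For $t\ge1$, $i\in V_s$ and $j\in V_{s'}$, we have $P^t_{ij}=Q^t(s,s')/|V_{s'}|$. Thus $P$ is irreducible and aperiodic, with $\pi_j=m_{s'}/(M|V_{s'}|)$. Using $b_0\le|V_s|<2B$ and $Bn\le N<2Bn$, we get

$$\pi_j\ge\frac{2^{-J}}{2BM}\ge\frac cN,\qquad\sum_j\pi_j^2\le\frac{\sum_sm_s^2}{M^2b_0}\le\frac CN .$$

*Disagreement.* The term $t=0$ of (2) is at most one. The remaining terms add up to

$$\sum_{t\ge1}\sum_s\frac{m_s}M\sum_{s'}\frac1{|V_{s'}|}\Big(Q^t(s,s')-\frac{m_{s'}}M\Big)^2\le\frac{\delta(Q)}{b_0}\le\eta .\qquad∎$$

### E. Result Analysis

The bound on $\sum_i\pi_i^2$ has two consequences. First, $\delta(P)\ge1-C/N$, so all noise older than one step contributes at most $\eta+C/N$. Second, for independent initial opinions of unit variance, the noiseless consensus value has variance $O(1/N)$. The network is thus wise in the sense of Golub and Jackson [21], at the optimal rate.

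The proof works for any smaller $\epsilon>0$, with constants depending on $\epsilon$, and gives $\max_id_i\le CN^\epsilon$. On $\mathcal Y_{D,h}$, directed weights therefore need only an arbitrarily small power of $N$ as their largest influence. By Theorem 9, reciprocal weights need at least order $N^{1/D}$.

It remains to show that the hypothesis $D>1$ cannot be relaxed to $D=1$.

**Theorem 15.** Fix $c>0$ and $\rho\ge1$. For all large $N$, every $c$-fair influence matrix of range $\rho$ on the path has $\delta\ge c'\log N$, where $c'=c'(c,\rho)>0$.

**Proof.** The $i$th row of $P^t$ is supported on a set $S$ of at most $2\rho t+1$ nodes. If $2\rho t+1\le N/2$, fairness gives $1-\pi(S)\ge c/2$. By Cauchy–Schwarz,

$$\sum_{j\in S}\big(P^t_{ij}-\pi_j\big)^2\ge\frac{c^2}{4(2\rho t+1)} .$$

Summing over $t$ in (2) proves the claim. ∎

## VII. Conclusions

We studied how far fair averaging weights of bounded range can reduce opinion disagreement in the noisy DeGroot model. In the worst case over networks of a given box dimension, the critical dimension is three for reciprocal weights and one for directed weights. For reciprocal weights and $D>1$, we also found the exact order of the optimal disagreement at and below the threshold.

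These results support the emphasis on hubs in [1], while separating influence from degree. On the trees $\mathcal Y_{D,h}$ with $D>3$, reciprocal weights can resist noise, but only by producing a heavy-tailed distribution of influence. Directed weights resist noise in every dimension above one, with much smaller hubs.

We have not proved the numerical observations of [1] for equal weights on Barabási–Albert or Apollonian networks. It also remains open how small the range in Theorem 14 can be made, and whether agents can learn such weights by a local rule.
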